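# Polynomially Many Critical Values for Definable Losses on Random Samples, with Applications to Sigmoidal Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sum over $N$ samples of a fixed loss function which is definable in an o-minimal structure and locally Lipschitz in its $r$ parameters. If the samples are independent and have densities at most $\phi$ on the unit cube, then the expected number of critical values and of strict local minimizers is $O(\phi^rN^{r^2+4})$. For analytic losses it is $O(\phi^rN^{4r})$. The parameters may be unbounded, no nondegeneracy is assumed, and labels taken from a finite set need not be noisy. For analytic losses and enough generic samples, a critical value also determines the loss as a function of the sample point, up to a locally constant term. Applications are given to sigmoidal nets, deep classifiers, and Gaussian mixtures. If the samples are merely generic, the count can grow arbitrarily fast with $N$.

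## 1 Introduction

Most methods for fitting a model to data $z=(z_1,\dots,z_N)$ apply local search to a function of the form

$$L^z(x)=\sum_{j=1}^N \ell(x,z_j),\qquad x\in\mathbb R^r .$$

One would like to know at how many different solutions the search can stop, and how this number grows as data accumulate.

Sontag [19] studied this question for the quadratic loss $\ell=\frac12(\beta(x,u)-y)^2$, where $\beta$ is analytic and definable. He showed that, for $N\ge 2r+1$ and generic data, the critical parameters compute only finitely many functions. For the networks

$$\beta(x,u)=c_0+\sum_{i=1}^K c_i\tanh(A_iu+b_i)\tag{1}$$

he bounded the number of irreducible critical parameters by $2^{8(NK)^2}$.

That result has two limitations. First, its proof moves the real targets $y_j$ and uses the geometry of the Euclidean distance. It gives no information about targets $\pm1$, about the cross-entropy loss, or about likelihoods. Second, the bound is exponential in $N^2$ even for one fixed network. The reason is that Khovanskii's estimate [15] charges for one exponential per unit and per sample. Later Pfaffian estimates for loss surfaces, such as [8], rest on the same mechanism.

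Here we remove the first limitation and, on average, the second. Let $\ell$ be definable and locally Lipschitz in $x$. Let the samples be independent, with densities at most $\phi$ on the unit cube.

- The expected number of critical values of $L^z$, and of its strict local minimizers, is at most $C\phi^rN^{r^2+4}$ (Theorem 2). This applies to networks of any depth built from sigmoids, rectifiers, max-pooling or softmax attention.
- If $\ell$ is analytic, the bound improves to $C\phi^rN^{4r}$ (Theorem 3).
- If $\ell$ is analytic, the sample space is connected, and $N\ge2r+1$, then for generic samples two critical points with equal values have the same function $\ell(x,\cdot)$ (Theorem 1). A version for labeled samples holds as well.

For example, a fixed network (1), trained on such inputs with targets $\pm1$ each occurring at least $2r+1$ times, has $O(\phi^rN^{4r})$ irreducible critical parameters on average.

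The constant $C$ depends on the model and is not made explicit, so the dependence on $K$ in [19] is not improved. We do not treat arbitrary prescribed real targets with unboundedly many different values. Nor do we obtain a worst-case polynomial bound for (1). For general definable models we show that no worst-case bound exists.

Several other lines of work are related. Lower bounds for single neurons appear in [4]. In [18], critical points in a bounded region are matched with those of the population risk, under a Morse hypothesis on the latter. The Kac–Rice computations in [3, 17] concern Gaussian inputs and special models of growing dimension. Polynomial average bounds for random fewnomials are proved in [9, 13], where the randomness is Gaussian and enters linearly through the coefficients. From those papers we borrow the idea of expanding a Jacobian into terms that each involve few summands.

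In our setting the randomness enters nonlinearly, and the loss may be almost insensitive to it, as happens with saturated units. We write each summand of the gradient as a term from a short list, plus a remainder controlled by the sensitivity of that summand to its own sample. The most sensitive samples then serve as variables of integration.

Section 2 fixes terminology. Section 3 relates critical values to critical functions. Section 4 counts regular critical points, and Section 5 reduces the general problem to that count. Section 6 gives applications, and Section 7 gives lower bounds. The facts that we need about o-minimal structures are collected in Appendix A.

## 2 Parametric Classes of Losses

"Definable" refers to a fixed o-minimal expansion of the real field. For the applications it suffices to take the structure generated by the exponential and the restricted analytic functions [21]. A definable subset of $\mathbb R^d$ is *thin* if its dimension is less than $d$. A property holds *generically* if it holds outside a thin set.

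**Definition 2.1** A *loss* is a definable function $\ell:\mathbb X\times\mathbb Z\to\mathbb R$, where $\mathbb X\subseteq\mathbb R^r$ and $\mathbb Z\subseteq(0,1)^m$ are open, such that $\ell(\cdot,\zeta)$ is locally Lipschitz for each $\zeta\in\mathbb Z$. It is *analytic* if it is real-analytic on $\mathbb X\times\mathbb Z$. □

Here $\mathbb Z$ denotes the sample space, which need not be connected. No continuity in $\zeta$ is required.

Write $\partial\ell(x,\zeta)$ for the Clarke subdifferential with respect to $x$. A parameter $x$ is *critical* for $z\in\mathbb Z^N$ if

$$0\in\sum_j\partial\ell(x,z_j),$$

and $L^z(x)$ is then a *critical value*. All local minimizers and all Clarke critical points of $L^z$ are critical. For a loss of class $C^1$ in $x$, the condition says that $\nabla L^z(x)=0$. Let

$$\rho(z):=\#\{\text{critical values of }L^z\}+\#\{\text{strict local minimizers of }L^z\}.$$

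A sample $z$ is *$\phi$-random* if the $z_j$ are independent and each has a density at most $\phi$ on $\mathbb Z$. They need not be identically distributed, and their densities need not be definable. Necessarily $\phi\ge1$.

**Remark 2.2** Unbounded inputs $u\in\mathbb R^m$ are handled by substituting $u_\alpha=\tan\pi(\zeta_\alpha-\frac12)$. Labels from a set of size $p$ are handled by placing $p$ disjoint rescaled copies of the cube inside $(0,1)^m$. Thus independent labeled samples whose inputs have densities at most

$$\phi\prod_{\alpha=1}^m(1+u_\alpha^2)^{-1}\tag{2}$$

are $p\pi^m\phi$-random. The labels may be prescribed in advance, or each may be obtained from its input by any measurable rule, deterministic or random. □

We allow $\ell$ to range over a fixed definable family, so that it may contain, for instance, a penalty of arbitrary strength. A set or map has *bounded complexity* if it belongs to a definable family that depends only on the given family of losses. In particular, that family must not depend on $N$ or $z$. The same convention applies to the constants $C$ and to those implied by $O(\cdot)$.

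Any fixed first-order construction, applied to boundedly many objects of bounded complexity and boundedly many real numbers, yields an object of bounded complexity. A sum of $N$ such functions need not have bounded complexity, and this is the main difficulty.

## 3 Values and Functions at Critical Points

The following dimension count is the one behind the "$2r+1$" theorem of [19].

**Lemma 3.1** Let $\{A_\theta\}_{\theta\in\Theta}$ be a definable family of thin subsets of $\mathbb R^m$, and let $n>\dim\Theta$. Then $\bigcup_\theta (A_\theta)^n$ is thin in $\mathbb R^{mn}$.

*Proof.* It is a projection of a set of dimension at most $\dim\Theta+n(m-1)<mn$. ■

Call a connected component of $\mathbb Z$ *well sampled* if it contains $z_j$ for at least $2r+1$ indices $j$.

**Theorem 1** *Let $\ell$ be an analytic loss. For generic $z\in\mathbb Z^N$, if $x$ and $x'$ are critical and $L^z(x)=L^z(x')$, then $\ell(x,\cdot)-\ell(x',\cdot)$ is constant on each well-sampled component. In particular, if $\mathbb Z$ is connected and $N\ge2r+1$, then $\ell(x,\cdot)=\ell(x',\cdot)$.*

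*Proof.* The set of $z$ for which the first assertion fails is definable. Suppose that it is not thin. By Fact A.1, there is an open box of samples on which offending points $x(z)$, $x'(z)$ can be chosen as $C^1$ functions of $z$, with one fixed offending component $\mathbb Z_1$. After renumbering, $z_1,\dots,z_{2r+1}\in\mathbb Z_1$ throughout the box.

Differentiate $L^z(x(z))=L^z(x'(z))$ with respect to $z_j$. The terms containing derivatives of $x$ and $x'$ vanish by criticality. Hence $z_1,\dots,z_{2r+1}$ all belong to

$$A_{x,x'}=\{\zeta\in\mathbb Z_1\mid\nabla_\zeta\ell(x,\zeta)=\nabla_\zeta\ell(x',\zeta)\}.$$

By analyticity, this set is thin whenever $\ell(x,\cdot)-\ell(x',\cdot)$ is nonconstant on $\mathbb Z_1$. The pairs $(x,x')$ form a set of dimension at most $2r$. By Lemma 3.1 the tuples $(z_1,\dots,z_{2r+1})$ cannot fill a box, which is a contradiction.

In the connected case, $N$ times the constant equals $L^z(x)-L^z(x')=0$. ■

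Differentiating an optimal value with respect to the data is a classical device; see [10] for a related argument giving almost sure uniqueness of global minimizers.

For an analytic loss, the critical values of $L^z$ form a definable set of measure zero, by Sard's theorem. Hence they are finite in number, and Theorem 1 gives finiteness of the corresponding functions, modulo constants on the well-sampled components.

## 4 Regular Critical Points

We begin with a uniform gradient inequality. Its proof is a variant of the argument with curves of least gradient in [11, 16].

**Lemma 4.1** Let $U\subseteq(0,1)^m$ be open, and let $F:U\to\mathbb R$ be a $C^1$ function of bounded complexity. There are numbers $c_1,\dots,c_q$, with $q=O(1)$ and depending definably on the parameters of $F$, such that

$$\min_\nu|F(\zeta)-c_\nu|\le C\,\|\nabla F(\zeta)\|\qquad\text{for all }\zeta\in U .$$

*Proof.* For $t\in F(U)$ let $\eta(t)=\inf\{\|\nabla F(\zeta)\|\mid F(\zeta)=t\}$. By Fact A.1, we can choose the $c_\nu$ so that $F(U)\setminus\{c_1,\dots,c_q\}$ is a union of open intervals, with finite endpoints among the $c_\nu$, on each of which $\eta$ is monotone.

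For $\varepsilon>0$ choose definably a point $\gamma(t)\in U$ with

$$F(\gamma(t))=t,\qquad\|\nabla F(\gamma(t))\|\le\eta(t)+\varepsilon .$$

Fact A.2, applied to each coordinate, gives $\int\|\gamma'\|\le C$, independently of $\varepsilon$. Except at finitely many points, $1\le(\eta+\varepsilon)\|\gamma'\|$.

Suppose that $\eta$ is nondecreasing on one of the intervals $(a,b)$. Integrating from $a$ to $t$ gives $t-a\le C(\eta(t)+\varepsilon)$. Thus $a$ is finite and $t-a\le C\eta(t)$. If $\eta$ is nonincreasing, use $b$ in place of $a$. ■

A *chart* of dimension $d\le r$ is an injective definable $C^2$ map $\psi:Y\to\mathbb X$, with $Y\subseteq\mathbb R^d$ open. We regard $\mathbb R^0$ as a point. For a chart, put

$$f(\xi,\zeta)=\ell(\psi(\xi),\zeta),\qquad g=\nabla_\xi f .$$

We say that *the chain rule holds* at $(\xi,\zeta)$ if $g$ is defined there and

$$D\psi(\xi)^T\,\partial\ell(\psi(\xi),\zeta)=\{g(\xi,\zeta)\}.$$

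Let $O$ be the largest open subset of $Y\times\mathbb Z$ on which $f$ is $C^2$ and the chain rule holds. For fixed $\zeta$, let $O^\zeta$ be the largest open subset of $Y$ on which $f(\cdot,\zeta)$ is $C^2$ and the chain rule holds. By Facts A.1 and A.4, these sets have thin complements in $Y\times\mathbb Z$ and in $Y$, respectively.

Call $\xi\in Y$ *$\psi$-critical* if

$$0\in D\psi(\xi)^T\sum_j\partial\ell(\psi(\xi),z_j).$$

The $\psi$-critical points form a closed subset of $Y$, because Clarke subdifferentials are locally bounded and have closed graphs.

Suppose now that a set $J\subseteq\{1,\dots,N\}$ is given. In the next section, $J$ will index the samples used to define $\psi$. A point $\xi$ is *smooth* if $\xi\in O^{z_j}$ for $j\in J$ and $(\xi,z_j)\in O$ for $j\notin J$. A smooth point is $\psi$-critical exactly when $\sum_jg(\xi,z_j)=0$. Its *sensitivities* are the vectors

$$s_{j\alpha}(\xi)=\frac{\partial g}{\partial\zeta_\alpha}(\xi,z_j)\in\mathbb R^d,\qquad j\notin J,\quad 1\le\alpha\le m .$$

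A *regular critical point* is a smooth $\psi$-critical point whose sensitivities span $\mathbb R^d$. A *pivot set* for it is a set $I$ of $d$ pairs $(j,\alpha)$ maximizing $|\det(s_{j\alpha})_{(j,\alpha)\in I}|$. The point of a zero-dimensional chart counts as a regular critical point.

**Proposition 4.2** Fix a chart of bounded complexity and dimension $d\ge1$, a set $J$ of size $O(1)$, and a set $I$ of $d$ pairs $(j,\alpha)$ with $j\notin J$. Freeze all coordinates of $z$ except $t=(z_{j\alpha})_{(j,\alpha)\in I}$. Let $\mathcal N(t)$ be the number of regular critical points having $I$ as a pivot set. Then

$$\int\mathcal N(t)\,dt=O(N^{3d}).$$

*Proof.* Let $P$ be the set of indices $j$ occurring in $I$, and let $R$ be the complement of $J\cup P$. Put

$$h(\xi,t)=\sum_{j\in J\cup P}g(\xi,z_j),$$

defined where the smoothness conditions for $j\in J\cup P$ hold. This map is $C^1$ and has bounded complexity. The columns of $\partial_th$ are the sensitivities indexed by $I$. We are counting solutions of

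$$h(\xi,t)+\sum_{j\in R}g(\xi,z_j)=0.\tag{3}$$

At each counted solution, Cramer's rule shows that the vectors $(\partial_th)^{-1}s_{j\alpha}$, $j\in R$, have entries in $[-1,1]$.

*Step 1: a basis that does not depend on $t$.* At a counted point, let $k$ be the dimension of the span of the $s_{j\alpha}$ with $j\in R$. Among these vectors choose $b_1,\dots,b_k$ spanning the largest $k$-dimensional volume. Complete them by coordinate vectors to a basis $b_1,\dots,b_d$.

There are $O(N^d)$ possibilities for the indices used. Fix one. The $b_i(\xi)$ and the dual basis $\lambda_i(\xi)$ are then functions of bounded complexity. By Cramer's rule again, we may restrict $\xi$ to the set $A$ on which these bases are defined and, for all $j\in R$ and all $\alpha$, we have $(\xi,z_j)\in O$ and

$$|\lambda_i\cdot s_{j\alpha}|\le1\quad(i\le k),\qquad\lambda_i\cdot s_{j\alpha}=0\quad(i>k).\tag{4}$$

*Step 2: removing the insensitive part.* Apply Lemma 4.1 to the function $\zeta\mapsto\lambda_i(\xi)\cdot g(\xi,\zeta)$ on $\{\zeta\mid(\xi,\zeta)\in O\}$. This gives functions $c_{i1}(\xi),\dots,c_{iq}(\xi)$ of bounded complexity. For $j\in R$, let $\nu_{ij}(\xi)$ be the least index attaining the minimum in the lemma at $\zeta=z_j$. Put

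$$v_{ij}(\xi)=\lambda_i(\xi)\cdot g(\xi,z_j)-c_{i,\nu_{ij}(\xi)}(\xi).$$

Each $v_{ij}$ has bounded complexity. By (4), on $A$ we have $|v_{ij}|\le C_1$ for a constant $C_1$, and $v_{ij}=0$ for $i>k$.

By Fact A.3, the array $(\nu_{ij}(\xi))$ takes $O(N^d)$ values as $\xi$ varies. Fix one value and shrink $A$ accordingly. Let $n_{i\nu}$ be the number of $j\in R$ with $\nu_{ij}=\nu$, and set

$$a=\sum_{i,\nu}n_{i\nu}\,c_{i\nu}\,b_i,\qquad G_i=\sum_{j\in R}v_{ij}\quad(i\le k).$$

The map $a$ has bounded complexity, since the $n_{i\nu}$ are boundedly many numbers. On $A$, equation (3) becomes

$$h(\xi,t)+a(\xi)+\sum_{i\le k}\tau_i\,b_i(\xi)=0\tag{5}$$

with $\tau=G(\xi)$. We have made $O(N^{2d})$ choices, so it remains to show that each contributes $O(N^d)$ to the integral.

*Step 3: the area formula.* Treat $\tau\in\mathbb R^k$ as an independent variable, and define

$$Q=-(\partial_th)^{-1}(b_1,\dots,b_k),\qquad M=-(\partial_th)^{-1}\Big(\partial_\xi h+Da+\sum_{i\le k}\tau_i\,Db_i\Big).$$

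Let $W$ be the set of solutions $(\xi,t,\tau)$ of (5) at which:

- $a$ and the $b_i$ are $C^1$ near $\xi$;
- $\partial_th$ is invertible, and the entries of $Q$ lie in $[-1,1]$;
- $|\tau_i|\le C_1N$ for all $i$.

The set $W$ has bounded complexity. If $\xi\mapsto(\xi,t(\xi),\tau(\xi))$ is a $C^1$ map from an open set into $W$, then differentiating (5) gives

$$Dt=M+Q\,D\tau.\tag{6}$$

For fixed $\xi$, the counted values of $t$ are isolated points of a fiber of $h(\xi,\cdot)$, so there are $O(1)$ of them. The counted pairs $(\xi,t)$ therefore form the graphs of $O(1)$ definable maps $t(\xi)$, each defined on a subset of $A$. These maps need not have bounded complexity.

Thin sets of $\xi$ have thin images and can be discarded. So we may assume that $t(\xi)$ has an open domain, on which it and all the $v_{ij}$ are $C^1$ and $(\xi,t(\xi),G(\xi))\in W$. By the area formula, its contribution is $\int|\det Dt|\,d\xi$.

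Regard the rows of (6) as one-forms, substitute $\tau_i=\sum_jv_{ij}$, and expand their exterior product. Since $Q$ is bounded, $|\det Dt|$ is at most a constant times a sum of terms

$$|M_\Lambda\wedge dv^1\wedge\dots\wedge dv^e|,\qquad0\le e\le d.\tag{7}$$

Here $M_\Lambda$ is the exterior product of $d-e$ rows of $M$, and each $v^l$ is one of the $v_{ij}$. For a given $e$ there are $O(N^e)$ terms. It suffices to show that each has integral $O(N^{d-e})$.

*Step 4: comparison with a map of bounded complexity.* Fix a term (7). Let $A'$ be the set of $\xi$ over which $W$ is nonempty, near which $v^1,\dots,v^e$ are $C^1$, and at which all $|v^l|\le C_1$. For $\xi\in A'$, let $\mu(\xi)\in[0,\infty]$ be the supremum of (7) over all $(t,\tau)$ with $(\xi,t,\tau)\in W$. We bound $\int_{A'}\mu$.

Given $T>0$, choose definably a point $(t^*(\xi),\tau^*(\xi))$ in the fiber of $W$ at which (7) is at least $\frac12\min(\mu(\xi),T)$. This map has bounded complexity, uniformly in $T$. Outside a thin set it is $C^1$, and (6) shows that along it

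$$M=Dt^*-Q\,D\tau^* .$$

Consequently $\min(\mu,T)$ is bounded almost everywhere by a constant times a sum of $O(1)$ absolute Jacobian determinants. Each belongs to a map whose coordinates are $v^1,\dots,v^e$ together with $d-e$ coordinates of $(t^*,\tau^*)$. Such a map has bounded complexity and takes values in a box of volume $O(N^{d-e})$. Fact A.2 gives

$$\int_{A'}\min(\mu,T)\,d\xi=O(N^{d-e}).$$

Letting $T\to\infty$ completes the proof. ■

## 5 Reduction to Regular Critical Points

Critical points may lie on kinks, may fail to be isolated, and may have sensitivities that do not span. We now show that each critical value is attained at a regular critical point in one of polynomially many charts. The list of charts must be nearly independent of the samples over which we later integrate.

A *scheme* consists of a dimension $d$, a set $J\subseteq\{1,\dots,N\}$ called its *support*, and a chart of dimension $d$, possibly empty, which depends definably on $(z_j)_{j\in J}$. Its regular critical points are those defined using $J$.

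**Proposition 5.1** For each $N$ there is a finite set of schemes, with supports of size $O(1)$ and charts of bounded complexity, together with a definable rule declaring some of them *active* at each $z$, such that:

(a) For generic $z$, every critical value equals $L^z(\psi(\xi))$ for a regular critical point $\xi$ of an active scheme. Every strict local minimizer equals $\psi(\xi)$ for such a point.

(b) Let $P\subseteq\{1,\dots,N\}$ have at most $r$ elements, and fix $z_j$ for $j\notin P$. Among the schemes of dimension $d$ with support disjoint from $P$, only $O(N^{r^2-d^2})$ are active for at least one value of $(z_j)_{j\in P}$.

*Proof.* We build a tree of schemes. Its root is the identity chart on $\mathbb X$, with empty support, and is always active.

Let a scheme $(\psi,J)$ of dimension $d\ge1$ be given. We list below certain subsets of its domain $Y$. Decompose each into cells, uniformly in its defining parameters. For each cell of dimension less than $d$, with parameterization $\chi$, the chart $\psi\circ\chi$ is a child. Its support consists of $J$ and the indices of the additional samples used to define the set. Note that if $\chi(\xi')$ is $\psi$-critical, then $\xi'$ is $(\psi\circ\chi)$-critical.

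*The listed sets.* The first ones are:

1. $Y\setminus O^{z_j}$ for each $j\in J$, and $\{\xi\in Y\mid(\xi,z_j)\notin O\}$ for each $j\notin J$.

The others are listed for each set $I$ of $k<d$ pairs $(j,\alpha)$ with $j\notin J$, including $I=\emptyset$. Let $J'$ be $J$ together with the indices in $I$. Let $Y_1$ be the open set where the smoothness conditions hold for $j\in J'$ and the sensitivities indexed by $I$ are independent. The map

$$\pi:Y_1\to\mathbb R^k,\qquad\pi(\xi)=\Big(\frac{\partial f}{\partial\zeta_\alpha}(\xi,z_j)\Big)_{(j,\alpha)\in I},$$

has these sensitivities as the gradients of its coordinates, so it is a $C^1$ submersion. Let $\Pi(\xi)$ be the orthogonal projection onto $\ker D\pi(\xi)$. Put

$$H=\{(\xi,\zeta)\in O\mid\xi\in Y_1,\ \Pi(\xi)\,\partial_\zeta g(\xi,\zeta)=0\},$$

and let $H^\circ$ be its interior.

For fixed $\xi$, the function $\Pi(\xi)g(\xi,\cdot)$ is locally constant on the fiber of $H^\circ$. So its values there lie in a list $w_1(\xi),\dots,w_q(\xi)$, where $q=O(1)$ and the $w_\nu$ have bounded complexity.

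For $j\notin J'$ and $(\xi,z_j)\in H^\circ$, let $\nu_j(\xi)$ be the least $\nu$ with $\Pi(\xi)g(\xi,z_j)=w_\nu(\xi)$. At the other points of $Y_1$ put $\nu_j(\xi)=0$. The *count vector* at $\xi$ has entries $n_\nu=\#\{j\notin J'\mid\nu_j(\xi)=\nu\}$, for $1\le\nu\le q$. For any $n\in\{0,\dots,N\}^q$ define

$$V_n(\xi)=\sum_{j\in J'}\Pi(\xi)g(\xi,z_j)+\sum_\nu n_\nu w_\nu(\xi).$$

The remaining sets are:

2. for each $j\notin J'$, the set $\{\xi\mid(\xi,z_j)\in H\setminus H^\circ\}$;
3. for each $j\notin J'$, the set of points of $Y_1$ at which $\nu_j$ is not locally constant;
4. for each $n$, the boundary in $Y_1$ of $\{V_n=0\}$;
5. a thin set meeting every connected component of every fiber of $\pi$ (Fact A.5).

All children of an active scheme are active, with one exception: a child of type 4 is active only if $n$ is the count vector at some point of $Y_1$.

The tree has depth at most $r$, and each step uses boundedly many new numbers. Hence supports and complexities are bounded.

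*Proof of (b).* Supports increase along the tree. So if a scheme has support disjoint from $P$, the same holds for all its ancestors.

Consider such an ancestor, of dimension $e$. There are $O(N^{e-1})$ choices of $I$ with $J'\cap P=\emptyset$. For each, the functions $\nu_j$ with $j\notin J'\cup P$ depend only on the fixed samples. By Fact A.3 they take $O(N^e)$ joint values. The indices in $P$ contribute at most $(q+1)^r$ further possibilities, whatever their samples are. So only $O(N^e)$ count vectors can occur.

The ancestor therefore has $O(N^{2e-1})$ relevant children. Dimensions decrease strictly along the tree, and $\sum_{e=d+1}^r(2e-1)=r^2-d^2$. This proves (b).

*Proof of (a).* For generic $z$, all listed sets are thin. This is automatic except for those of type 2, and those of type 1 with $j\notin J$. Each of these is the fiber over $z_j$ of a thin subset of $Y\times\mathbb Z$ that is defined without using $z_j$. Such a fiber is thin for generic $z_j$, and there are only finitely many schemes. Fix a generic $z$.

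Let $\xi_0$ be $\psi$-critical, but not regular, for an active scheme. We find a $\psi$-critical point with the same value of $L^z\circ\psi$ in a listed set whose children are active. Induction on the dimension then proves the assertion about values.

If $\xi_0$ is not smooth, it lies in a set of type 1. Otherwise choose $I$ indexing a basis for the span of its sensitivities, and let $n$ be the count vector at $\xi_0$. Then $\xi_0\in Y_1$, and $(\xi_0,z_j)\in H$ for all $j\notin J'$. We may assume that $\xi_0$ lies in no set of type 2 or 3 for this $I$, nor in the set of type 4 for this $n$. In particular, all $\nu_j(\xi_0)\ge1$ and $V_n(\xi_0)=0$.

Follow a path in the fiber of $\pi$ from $\xi_0$ to the set of type 5. Stop at the first point $\xi_1$ that lies in a set of type 3 or in the boundary of $\{V_n=0\}$, or at the endpoint if there is no such point. A first point exists because these sets are closed in $Y_1$.

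Near each point of the path before $\xi_1$, all the $\nu_j$ keep their initial values and $V_n$ vanishes identically. On such a neighborhood all points are smooth, and

$$\Pi\,\nabla(L^z\circ\psi)=V_n=0.$$

Hence $L^z\circ\psi$ is locally a $C^1$ function of $\pi$. Its value, and the vanishing or nonvanishing of its gradient, are therefore locally constant along the path. So all points before $\xi_1$ are $\psi$-critical and have the same value. By closedness and continuity, this also holds at $\xi_1$, which is the required point.

Finally, suppose that $\psi(\xi_0)$ is a strict local minimizer. Then the case in which we follow a path cannot occur. In that case $L^z\circ\psi$ would be constant near $\xi_0$ on a fiber of positive dimension, whereas $\psi$ is injective. Thus $\xi_0$ itself passes to an active child. ■

**Theorem 2** *For every definable family of losses with $r$ parameters there is a constant $C$ such that, for each loss in the family, each $N\ge1$, and each $\phi$-random sample $z$ of size $N$,*

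$$\mathbb E\,\rho(z)\le C\,\phi^rN^{r^2+4}.$$

*Proof.* By Proposition 5.1(a), almost surely $\rho(z)$ is at most twice the number of regular critical points of active schemes. For fixed $N$, these counts are definable and hence measurable. By (b) with $P=\emptyset$, the schemes of dimension zero contribute $O(N^{r^2})$.

Fix $d\ge1$ and one of the $O(N^d)$ possible pivot sets $I$. Let $P$ be the set of its sample indices, and condition on the $z_j$ with $j\notin P$. A scheme can have $I$ as a pivot set only if its support avoids $P$. By (b), there are $O(N^{r^2-d^2})$ such schemes to consider, and the conditioning fixes their charts.

The joint density of $(z_j)_{j\in P}$ is at most $\phi^r$. Integrate first over the coordinates in $I$, using Proposition 4.2, and then over the other coordinates of these samples, which lie in a unit cube. Each scheme contributes $O(\phi^rN^{3d})$.

The total for dimension $d$ is therefore $O(\phi^rN^{r^2-d^2+4d})$, and $4d-d^2\le4$. ■

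### 5.1 The Analytic Case

For analytic losses, boundedly many charts suffice.

**Theorem 3** *If the losses in Theorem 2 are analytic, then $\mathbb E\,\rho(z)\le C\phi^rN^{4r}$.*

*Proof.* We prove Proposition 5.1 with $O(1)$ in place of $O(N^{r^2-d^2})$. The preceding proof then gives the bound.

For each assignment of the $N$ indices to the components of $\mathbb Z$, we build one tree. Its schemes are active exactly when $z$ realizes that assignment. Let $\mathbb Z^*$ be the union of the well-sampled components. Let $J$ consist of the indices assigned to the other components, so that $|J|=O(1)$. All schemes in the tree have support $J$, and the root is the identity chart.

We show that each scheme needs only $O(1)$ children. This gives (b), since fixing the samples outside $P$ leaves only $O(1)$ assignments.

In any chart, all points are now smooth. Put

$$\mathcal K(\xi)=\{v\in\mathbb R^d\mid v^T\partial_\zeta g(\xi,\zeta)=0\ \text{ for all }\zeta\in\mathbb Z^*\}.$$

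If a unit vector $v$ is not in $\mathcal K(\xi)$, then on some well-sampled component the analytic function $v^T\partial_\zeta g(\xi,\cdot)$ has a thin zero set. The pairs $(\xi,v)$ form a set of dimension less than $2r$. By Lemma 3.1, for generic $z$, no such $v$ is orthogonal to all the sensitivities at $\xi$. Hence every $\psi$-critical point with $\mathcal K(\xi)=0$ is regular.

Let $Y_k$ be the interior of the set where $\dim\mathcal K=d-k$. The complement of $\bigcup_kY_k$ in $Y$ is thin, and it is our first listed set.

For $k<d$, call $\xi,\xi'\in Y_k$ equivalent if $\nabla_\zeta f(\xi,\cdot)=\nabla_\zeta f(\xi',\cdot)$ on $\mathbb Z^*$. Near any point of $Y_k$, some $k$ of the functions $\partial f/\partial\zeta_\alpha(\cdot,\zeta)$, $\zeta\in\mathbb Z^*$, form a submersion. The gradients of all the others lie in the span of theirs, so the others are constant on its local fibers. Thus the equivalence classes are locally the fibers of a submersion, and their tangent spaces are the spaces $\mathcal K(\xi)$.

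Let $\Pi$ be the orthogonal projection onto $\mathcal K$. The function $\Pi(\xi)g(\xi,\cdot)$ is constant on each well-sampled component. Hence

$$V=\Pi\,\nabla(L^z\circ\psi)$$

depends only on $(z_j)_{j\in J}$ and on the numbers of samples in the components. In particular, $V$ has bounded complexity.

For each $k<d$ we list two more sets. One is the boundary in $Y_k$ of $\{V=0\}$. The other is a thin set meeting every component of every equivalence class, which exists by Facts A.1 and A.5. Children are obtained from cells as before.

A $\psi$-critical point in $Y_k$ either lies on that boundary or is interior to $\{V=0\}$. In the second case, the path argument of Proposition 5.1 moves it within its class to a listed set, preserving criticality and value. As before, the second case cannot occur for a strict local minimizer. This gives (a). ■

## 6 Networks and Mixtures

In this section, "random" samples are independent and satisfy the density bound (2). If the labels are random and a stated condition on their numbers fails, we take the count to be zero.

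Consider first the networks (1), for which $r=K(m+2)+1$. As in [19], a parameter is *irreducible* if $c_i\ne0$ and $A_i\ne0$ for all $i\ge1$, and $(A_i,b_i)\ne\pm(A_l,b_l)$ for $i\ne l$. Each function computed by an irreducible parameter is computed by exactly $2^KK!$ of them ([19], Lemma 6.3).

**Corollary 6.1** Fix $K$ and $m$, and use the quadratic loss. Assume one of the following:

(i) the targets lie in a fixed finite set, and two distinct values each occur at least $2r+1$ times;

(ii) $N\ge2r+1$ and $y_j=F(u_j)$, for a fixed definable analytic function $F$ on $\mathbb R^m$;

(iii) $N\ge2r+1$, and the samples are the pairs $(u_j,y_j)\in\mathbb R^{m+1}$.

Then the number of irreducible critical parameters is finite for generic samples. For random samples its expectation is $O(\phi^rN^{4r})$. In (i) and (ii), only the inputs need to be generic or random.

*Proof.* By Theorem 3 and the finiteness of the set of critical values, it suffices to show that, generically, each critical value comes from at most two functions. Let $\beta$ and $\beta'$ be computed by critical parameters with the same value, and apply Theorem 1.

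In case (i), $(\beta-y)^2-(\beta'-y)^2$ is constant in $u$ for two values of $y$. Hence $\beta-\beta'$ is constant. Criticality in $c_0$ gives $\sum_j\beta(u_j)=\sum_jy_j=\sum_j\beta'(u_j)$, so $\beta=\beta'$.

In case (ii), $(\beta-F)^2=(\beta'-F)^2$. By analyticity, $\beta'=\beta$ or $\beta'=2F-\beta$.

In case (iii), $(\beta-y)^2=(\beta'-y)^2$ for all $y$, so $\beta=\beta'$. ■

Next let $\beta:\mathbb X\times\mathbb R^m\to\mathbb R^p$ be definable and analytic, with a free additive bias in each output. A tanh network of any depth is an example. Define

$$P_x(y\mid u)=\frac{e^{\beta_y(x,u)}}{\sum_{y'}e^{\beta_{y'}(x,u)}},\qquad\ell=-\log P_x(y\mid u).$$

**Corollary 6.2** Suppose that each of the $p$ labels occurs at least $2r+1$ times. For generic inputs, the critical parameters give finitely many classifiers $P_x$, and distinct ones have distinct losses. For random samples, their expected number is $O(\phi^rN^{4r})$.

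*Proof.* If two critical points have the same value, Theorem 1 gives $P_x(y\mid\cdot)=\kappa_yP_{x'}(y\mid\cdot)$ for constants $\kappa_y$. Criticality in the bias of output $y$ says that $\sum_jP_x(y\mid u_j)$ equals the number of occurrences of $y$. The same holds for $x'$, so $\kappa_y=1$. Now apply Theorem 3. ■

The number of critical points of a Gaussian mixture likelihood is known to be unbounded as $N$ grows [1]. On average, its growth is polynomial.

**Corollary 6.3** Consider mixtures of a fixed number of Gaussians on $\mathbb R^m$, with unknown positive weights, means, and positive definite covariances. Let $r$ be the number of parameters, and let $N\ge2r+1$. For generic samples, the critical points of the likelihood give finitely many densities. For random samples, their expected number is $O(\phi^rN^{4r})$.

*Proof.* The negative log-density is definable and analytic, and the sample space is connected. Apply Theorems 1 and 3. ■

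## 7 Lower Bounds

The exponent in Theorem 3 is correct up to a factor of at most four.

**Proposition 7.1** In Theorems 2 and 3, the exponent of $N$ cannot be replaced by a number smaller than $r$.

*Proof.* Take $\mathbb X=\mathbb R^r$, uniform samples in $(0,1)^r$, and the family

$$\ell_\theta(x,\zeta)=\sum_{i=1}^r\log\big(\theta^2+(x_i-\zeta_i)^2\big),\qquad\theta>0 .$$

Then $L^z$ is a sum of $r$ functions of one variable each. For almost every $z$ and all sufficiently small $\theta$, each of these has a strict local minimum near each of the $N$ corresponding sample coordinates. So $L^z$ has at least $N^r$ strict local minimizers. Fatou's lemma gives $\liminf_{\theta\to0}\mathbb E\rho\ge N^r$. ■

Randomness cannot be weakened to genericity. The next construction is in the spirit of the examples in [6, 14], which concern intersections of definable sets with algebraic ones.

**Proposition 7.2** For every function $\Psi:\mathbb N\to\mathbb N$ there is an analytic loss with $r=m=1$, definable using restricted analytic functions, with the following property. For each $N=2^k\ge4$, there is a nonempty open set of samples for which $L^z$ has at least $\Psi(N)$ critical values.

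*Proof.* Let $M_1=1$, and let $M_k=\pi(\Psi(2^k)+3)$ for $k\ge2$. On $(0,1)^2$ put

$$\ell(x,\zeta)=\sum_{k\ge1}\varepsilon_k\sin(M_kx)\cos(2^{k+1}\pi\zeta).$$

Choose the $\varepsilon_k>0$ to decrease so fast that the series is entire, $\sum_k\varepsilon_k<1$, and $\sum_{l>k}\varepsilon_l\le\varepsilon_k/2$ for all $k$.

For $N=2^k$ and $z_j=(j-\frac12)/N$, the terms with index below $k$ cancel in the sum over $j$. Thus

$$\tfrac1NL^z(x)=-\varepsilon_k\sin(M_kx)+\sum_{l>k}\varepsilon_l\sin(M_lx).$$

This function alternates in sign at the points where $\sin(M_kx)=\pm1$. So it has at least $\Psi(N)$ local extrema, and the same holds for all nearby samples.

The first Fourier coefficient in the series is $\varepsilon_1\sin x$, so $\ell(x,\cdot)$ determines $x$. By Theorem 1, for generic nearby samples these extrema have distinct values. ■

**Remark 7.3** Put $\beta=\sqrt{2+2\ell}$. With all targets zero, the quadratic loss of $\beta$ is $N+L^z$, and the alternation persists for nearby targets. Hence the bound $\kappa$ in Theorem 3 of [19] can exceed any prescribed function of $N$ for infinitely many $N$, for a single definable architecture with one parameter. By Theorem 3 above, the average number of critical values for that same architecture is $O(\phi N^4)$. □

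## A Some Facts about Order-Minimality

The first group of facts is standard; see [20], Chapters 3, 4, 6 and 7.

**Fact A.1** The following hold, and the constructions are uniform in definable families.

1. A definable set is a union of boundedly many cells. Each cell is path-connected, and is the image of an open subset of some $\mathbb R^d$ under an injective definable $C^2$ map. In particular, the numbers of components and of isolated points are bounded.
2. A definable subset of $\mathbb R^d$ is thin exactly when it has empty interior, or equivalently measure zero. The boundary of a definable set is thin. Definable maps do not increase dimension. A definable set whose fibers over a base $B$ all have dimension $e$ has dimension $e+\dim B$.
3. Outside a thin set, a definable map on a subset of $\mathbb R^d$ has an open domain and is $C^2$. The domain of a definable function of one variable splits into boundedly many points and intervals of monotonicity.
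4. A point can be chosen definably in each nonempty member of a definable family. The classes of a definable equivalence relation are the fibers of a definable map. □

**Fact A.2** If $F:A\to B$ has bounded complexity, where $A\subseteq\mathbb R^d$ and $B\subseteq\mathbb R^d$ is a box, then $\int_A|\det DF|\le C\operatorname{vol}B$. □

Indeed, points with nonzero Jacobian are isolated in their fibers. Each fiber contains boundedly many of them, and the area formula applies.

**Fact A.3** ([2], Theorem 1.1; see also [5]) Let $A_1,\dots,A_n\subseteq\mathbb R^d$ belong to a fixed definable family. As $\xi$ ranges over $\mathbb R^d$, the set $\{i\mid\xi\in A_i\}$ takes $O(n^d)$ values. □

**Fact A.4** ([12], Theorem 5.8, based on [7]) Let $F$ be definable and locally Lipschitz, and let $\gamma$ be a $C^1$ curve in its open domain. For almost every $t$, we have $(F\circ\gamma)'(t)=v\cdot\gamma'(t)$ for all $v\in\partial F(\gamma(t))$. □

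Apply this to the images of the coordinate lines under a chart. By Fubini's theorem, for each $\zeta$ the chain rule of Section 4 fails only on a null set of $\xi$. That set is definable, and therefore thin.

**Fact A.5** Let $\pi$ be a definable map on an open set $Y\subseteq\mathbb R^d$, and suppose that no fiber of $\pi$ has an isolated point. Then some thin set meets every connected component of every fiber. It can be chosen uniformly in definable families. □

To see this, decompose $\{(\pi(\xi),\xi)\mid\xi\in Y\}$ into cells, and choose definably one point in each nonempty fiber of each cell. Fibers of cells are connected, so every component is met. The chosen set meets each fiber of $\pi$ in finitely many points. Since the fibers have no isolated points, it has empty interior.
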